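# Meaning After Words: How Many Votes Is One Cooled Sample Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model combines a belief about the answer with a language for expressing answers. We ask how well temperature sampling can select the most probable meaning when the language must be fixed before the belief is known. Sequence-level cooling has worst-case regret bounded away from zero, whatever the language and its length. Token-level cooling does better. At every inverse temperature $\beta>1$, one sample of $T$ tokens in the best language has asymptotically the regret of a majority vote over $KT$ independent samples. For two meanings we identify $K>0$ exactly, as the value of a martingale problem. With $V$ tokens, $K$ has order $\min\{\beta,(\beta-1)\ln V\}^2$. It tends to $\beta^2$ as $V$ grows. As $\beta\downarrow1$, it is asymptotic to $4M_V(\beta-1)^2/\pi^2$, where $M_V$ is the largest varentropy of a token. For any fixed number of meanings, the optimal regret is asymptotically within a factor $2.52$ of its two-meaning value. An optimal language cannot always settle its meaning early.

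## 1 Introduction

Lowering the temperature is meant to favor a model's most probable answer. Its actual effect depends on how answers are worded. Anonymous (2026) gives a binary model whose ordinary samples are almost always right and whose cooled samples are almost always wrong. The failure occurs under both token-level and sequence-level cooling. That paper responds by deciding the meaning before producing the words.

Its model has two components: a law on meanings, and a law on expressions for each meaning. We call these the *belief* and the *language*. A belief changes with the prompt, while one language has to serve many prompts. This suggests a design question: *if the sampler is fixed and we may choose the language, how good can the decision be for all beliefs at once?*

The obvious candidate states the meaning in its first token. With a fixed temperature, this makes one noisy choice, and further tokens cannot improve it. We show that the best language instead behaves like a vote whose electorate grows linearly with the output length. It uses an exact next-token predictor and the standard temperature sampler, run once.

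**Table 1:** Results at a fixed inverse temperature $\beta>1$. The language never depends on the belief.

| Question | Setting | Conclusion |
|---|---|---|
| Does length help sequence-level cooling? | Any language | Worst-case regret is at least $1/(9\beta)$. |
| Which decisions can token cooling approximate? | Two tokens suffice | Every continuous rule that avoids impossible meanings. |
| What is the best regret? | Two meanings | That of $(1+o(1))KT$ votes. |
| What is one token worth? | Vocabulary size $V$ | $K\asymp\min\{\beta,(\beta-1)\ln V\}^2$, with two sharp limits. |
| Do more meanings change the rate? | Any fixed number | By a factor of at most $2.52$. |

The mechanism is that cooling allows evidence to be withdrawn. A token can reveal a little about the belief, and later tokens can return the posterior exactly to its starting point. The same belief can then be tested again. Our main result finds the best rate at which such tests can accumulate information and proves a matching converse for all languages.

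## 2 Beliefs, languages, and regret

**Separate the belief from the language.** Fix $N\ge2$ meanings, a vocabulary $\mathcal V$ of size $V\ge2$, and a length $T$. A *language* consists of a semantic map $g$ on $\mathcal V^T$ and, for each meaning $z$, a law $r_z$ supported on $g^{-1}(z)$. A *belief* is a point $\mu$ of the simplex $\Delta_N$. Together they define

$$\mathbb P_\mu(y)=\sum_z\mu_z\,r_z(y).$$

This is the faithful factorization used by Anonymous (2026). Token-level cooling generates a string using

$$\mathbb Q_\mu(a\mid u)=\frac{\mathbb P_\mu(a\mid u)^\beta}{\sum_{b\in\mathcal V}\mathbb P_\mu(b\mid u)^\beta} \tag{1}$$

at each prefix $u$. Throughout, $1<\beta<\infty$. The *response* $F(\mu)$ of the language is the law of $g(Y)$ under $\mathbb Q_\mu$.

**Compare with the most probable meaning.** The minimax regret is

$$R_T(N)=\inf_{\text{languages}}\ \sup_{\mu\in\Delta_N}\Big[\max_z\mu_z-\sum_z\mu_zF_z(\mu)\Big]. \tag{2}$$

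If the correct answer has law $\mu$, the bracket is the excess error over the Bayes decision. The language may depend on $\beta,V,N,T$.

For two meanings, ordinary sampling has worst-case regret $1/8$. A majority vote over $n$ independent ordinary samples has worst-case regret

$$\frac{c_*+o(1)}{\sqrt n},\qquad c_*=\max_{t>0}\,t\,\Phi(-t)\approx0.170, \tag{3}$$

where $\Phi$ is the standard normal distribution function. This familiar formula lets us express regret as a number of votes.

**Proposition 1 (Rules that gain nothing from length).** *In every language of every length, sampling proportionally to $\mathbb P_\mu(y)^\beta$ has worst-case regret at least $1/(9\beta)$. The same bound holds for drawing a meaning proportionally to $\mu_z^\beta$. It also holds for token-level cooling when the first token determines the meaning.*

Appendix A gives the short proof. In all three cases, wording can only multiply the cooled odds by a constant.

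## 3 Cooling lets a language withdraw evidence

Write $\lambda_z(u)=\ln r_z(u)$ for the log-likelihood of a prefix. The posterior is proportional to $\mu_ze^{\lambda_z(u)}$. A language cannot consult this posterior, since it does not know $\mu$. It can consult $\lambda$, which depends only on the prefix.

**Lemma 1 (Exact steering).** *There is a constant $C=C(\beta)$ with the following property. For every set $A$ of meanings and every $D\ge0$, there is a rule using two tokens that stops at a time $\tau$. It raises $\lambda_z-\lambda_{z'}$ by exactly $D$ for $z\in A$ and $z'\notin A$. It preserves differences within $A$ and within its complement. Under cooling, for every starting posterior,*

$$\mathbb E\,e^{\tau/C}\le e^{1+D}. \tag{4}$$

For example, let meanings in $A$ emit token $1$ with probability $231/331$, and let the others emit it with probability $210/331$. A $1$ multiplies the posterior odds of $A$ by $1.1$. A $0$ divides them by $1.1^2$. At $\beta=2$, token $1$ has probability above $3/4$ under every posterior. The exponent therefore drifts upward, and it cannot skip an integer on the way.

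Steering removes the effect of a test on the posterior, while the test's outcome remains in the prefix. A language can thus estimate the belief and then steer toward any chosen answer.

**Theorem 1 (All limiting responses).** *Fix $\beta>1$, $V\ge2$, and $N\ge2$. A map $\Psi:\Delta_N\to\Delta_N$ is a uniform limit of responses if and only if it is continuous and $\Psi_z(\mu)=0$ whenever $\mu_z=0$.*

Appendix B proves both statements. The theorem includes harmful languages. On any compact set of full-support beliefs with a unique least probable meaning, one language can return that meaning with probability arbitrarily close to one. At temperature one, every language has response $F(\mu)=\mu$.

## 4 One sample is worth linearly many votes

Steering takes time, so a language must balance testing against restoration. The following quantity measures the best balance.

A *block* of length $n$ is a law $P$ on $\mathcal V^n$ together with a function $f:\mathcal V^n\to[0,1]$. It defines the martingale $X_t=\mathbb E_P[f(Y)\mid Y_{\le t}]$. Let $Q$ be the token-cooled version of $P$, and set

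$$J(P,f)=\mathbb E_Q\sum_{t=1}^n\operatorname{Var}_Q(X_t\mid Y_{<t}),\qquad J_n=\sup_{P,f}J(P,f). \tag{5}$$

Thus $X$ is a martingale under $P$, but its fluctuations are measured under $Q$. Without cooling, their total would be at most $1/4$ at every length.

An initial segment of a block is a block, and so is the remainder given that segment. Hence $J_{n+m}\le J_n+J_m$, and we may define the *vote capacity*

$$K=K(\beta,V)=4\beta^2\lim_{n\to\infty}\frac{J_n}{n}=4\beta^2\inf_n\frac{J_n}n. \tag{6}$$

**Theorem 2 (The number of votes in one sample).** *For every $\beta>1$ and $V\ge2$, we have $0<K\le\beta^2$ and*

$$R_T(2)=\frac{c_*+o(1)}{\sqrt{KT}}\qquad(T\to\infty). \tag{7}$$

*Moreover, for every $n\ge1$ and $0<\delta<1/2$,*

$$\frac{4\beta^2(1-2\delta)^2J_n}{n+2C_\delta}\le K\le\frac{4\beta^2J_n}{n},\qquad C_\delta=C(\beta)\big(1+2\ln(1/\delta)\big). \tag{8}$$

**Reading the result.** Comparing (7) with (3), one cooled string is worth $KT$ votes, including the leading constant. The lower bound covers all languages, with arbitrary memory and arbitrarily small token probabilities. The upper bound repeats a nearly optimal block, restores the posterior after each repetition, and follows the sign of the accumulated score. Appendix C proves both directions.

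**Corollary 1 (Early commitment loses votes).** *Fix $0<\theta\le1$. If the first $\lfloor\theta T\rfloor$ tokens always determine a binary meaning, the worst-case regret is at least $(c_*+o(1))/\sqrt{\theta KT}$.*

Indeed, those tokens form a shorter language with the same response. Reserving any fixed fraction of the output to express an already settled meaning is therefore strictly suboptimal.

## 5 What one token is worth

Define the largest varentropy of a token by

$$M_V=\max_{p\in\Delta_V}\operatorname{Var}_{a\sim p}\big[\ln p(a)\big].$$

This quantity is studied by Reeb & Wolf (2015). For two tokens, $M_2\approx0.439$.

**Theorem 3 (Size and sharp limits of the capacity).**

*(a) There are absolute constants $c_1,c_2>0$ such that, for all $\beta>1$ and $V\ge2$,*

$$c_1\min\{\beta,(\beta-1)\ln V\}^2\le K\le c_2\min\{\beta,(\beta-1)\ln V\}^2.$$

*(b) For fixed $V$, as $\beta\downarrow1$,*

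$$K\sim\frac{4M_V}{\pi^2}\,(\beta-1)^2. \tag{9}$$

*(c) For fixed $\beta>1$, $K\to\beta^2$ as $V\to\infty$.*

A slightly cooled binary token is worth about $0.178(\beta-1)^2$ votes. A token from a sufficiently large vocabulary is worth more than one vote, however slight the cooling. Part (a) places the transition at $(\beta-1)\ln V\asymp1$.

**Where $\pi^2$ comes from.** Here is the intuition; Appendix D gives the proof. Put $\kappa=(\beta-1)\sqrt{M_V}$. To first order, cooling gives a posterior step of standard deviation $\sigma$ a drift of at most $\kappa\sigma$. Measure time by accumulated variance. A drift $b$ on this clock then costs at least $b^2/\kappa^2$ tokens per unit time.

The posterior must avoid $0$ and $1$, where evidence can no longer be withdrawn. The least mean squared drift that confines Brownian motion to $(0,1)$ is $\pi^2$. It is attained by $b(x)=\pi\cot\pi x$, the drift of Brownian motion conditioned never to leave the interval (Knight, 1969). The best variance per token is therefore $\kappa^2/\pi^2$, in agreement with (9).

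## 6 More meanings cost only a constant factor

A language can compare two meanings by temporarily steering away from all others. A large tie requires many comparisons, but each tied meaning then has little probability. These effects nearly cancel.

**Theorem 4 (Any fixed number of meanings).** *For every fixed $\beta>1$, $V\ge2$, and $N\ge2$,*

$$c_*\le\liminf_{T\to\infty}\sqrt{KT}\,R_T(N)\le\limsup_{T\to\infty}\sqrt{KT}\,R_T(N)\le2.52\,c_*.$$

Appendix E proves this using a knockout tournament inside one string. The constants do not depend on $N$, although the length needed to approach them does.

## 7 Relation to prior work and scope

**Local and global cooling are known to differ.** The closest work is Anonymous (2026). We take from it the factorization and the formula for sequence-level semantic masses behind Proposition 1. Its reversal exploits the drift of a locally preferred token in one chosen law. Lemma 1 makes that drift exact in its effect and uniform over beliefs.

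Shih et al. (2023), Kempton & Burrell (2025), Karan & Du (2025), and Ji et al. (2026) analyze or correct the gap between local and global normalization. Zhou et al. (2026) show that the two laws can be almost disjoint at length two. Talwar et al. (2026) question empirically whether the global law is the better target. Papagiannis et al. (2026) optimize the decoder for a given model. We instead fix the decoder and optimize the language. We know of no earlier bound for (2). Proposition 1 and Theorem 2 give an unbounded separation in favor of local normalization.

**Several ingredients come from elsewhere.** Voting over sampled answers is self-consistency (Wang et al., 2023). The constant $c_*$ is familiar from minimax-regret treatment choice (Hirano & Porter, 2009; Stoye, 2009). Our converse follows the method of local asymptotic normality (van der Vaart, 1998). Designing signals through their posterior martingale is standard in repeated games and persuasion (Aumann & Maschler, 1995; Kamenica & Gentzkow, 2011). Mertens & Zamir (1977) maximize the variation of a bounded martingale under its own law, whereas (5) uses a cooled law.

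There is also a quantum analogy. Under the usual probability rule, measuring a state and reversing the measurement reveals nothing about it (Paraoanu, 2011). Aaronson (2005) shows that changing the exponent in that rule permits postselection. His device of spreading an outcome over many copies reappears in our proof of Theorem 3(c).

**The results concern designed languages and exact predictors.** The text creates no knowledge: the predictor already holds $\mu$, and a decoder allowed to read $\mu$ could choose its mode directly. Our bounds describe what a fixed positive-temperature sampler can extract. Cooled prefixes may be rare under $\mathbb P_\mu$, so small training loss would not supply the exactness we assume. We make no claim that natural language approaches the capacity. A closed form for $K$ at general $(\beta,V)$ and the exact constant for $N\ge3$ remain open.

## 8 Conclusion

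At temperature one, the language has no effect on the law of the meaning. Under sequence-level cooling, it contributes one weight per meaning. Under token-level cooling, it can test the belief repeatedly and act on the result. For a binary decision, the best language obtains exactly $K$ votes per token, and it obtains them only while the meaning remains unsettled.

## References

S. Aaronson. Quantum computing, postselection, and probabilistic polynomial-time. *Proceedings of the Royal Society A*, 461, 2005.

Anonymous. Meaning before words. Submission to ICLR 2027, 2026.

R. J. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

K. Hirano and J. R. Porter. Asymptotics for statistical treatment rules. *Econometrica*, 77, 2009.

X. Ji, R. Tutunov, M. Zimmer, and H. Bou Ammar. Scalable power sampling: Unlocking efficient, training-free reasoning for LLMs via distribution sharpening. arXiv:2601.21590, 2026.

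E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review*, 101, 2011.

A. Karan and Y. Du. Reasoning with sampling: Your base model is smarter than you think. arXiv:2510.14901, 2025.

T. Kempton and S. Burrell. Local normalization distortion and the thermodynamic formalism of decoding strategies for large language models. *Findings of EMNLP*, 2025.

F. B. Knight. Brownian local times and taboo processes. *Transactions of the AMS*, 143, 1969.

J.-F. Mertens and S. Zamir. The maximal variation of a bounded martingale. *Israel Journal of Mathematics*, 27, 1977.

N. Papagiannis, A. Grama, and W. Szpankowski. The optimal decoder is tilted temperature. arXiv:2610.15058, 2026.

G. S. Paraoanu. Extraction of information from a single quantum. arXiv:1112.0276, 2011.

D. Reeb and M. M. Wolf. Tight bound on relative entropy by entropy difference. *IEEE Transactions on Information Theory*, 61, 2015.

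A. Shih, D. Sadigh, and S. Ermon. Long horizon temperature scaling. *ICML*, 2023.

J. Stoye. Minimax regret treatment choice with finite samples. *Journal of Econometrics*, 151, 2009.

A. M. Talwar, C. Nemeth, and H. Moss. A critical look at power sampling when test-time sharpening LLMs. arXiv:2610.13653, 2026.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

X. Wang et al. Self-consistency improves chain of thought reasoning in language models. *ICLR*, 2023.

F. Zhou, A. Mehrotra, and Q. C. Liu. Reasoning with sampling: Cutting at decision points. arXiv:2605.30327, 2026.

## A Baselines and conventions

### A.1 Proof of Proposition 1

For two meanings $0,1$, write $\ell=\ln(\mu_1/\mu_0)$. The regret is $\tanh(|\ell|/2)$ times the probability of choosing the less probable meaning.

It suffices to consider beliefs supported on two meanings. Their expression laws have disjoint supports, so sequence-level cooling gives odds

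$$e^{\beta\ell}\,\frac{\sum_yr_1(y)^\beta}{\sum_yr_0(y)^\beta}.$$

The other two rules also have odds $ce^{\beta\ell}$ with $c$ independent of $\ell$. Exchange labels so that $c\le1$, and take $\ell=1/\beta$. By concavity of $\tanh$, the regret is at least

$$\frac{\tanh(1/(2\beta))}{1+e}\ge\frac{\tanh(1/2)}{(1+e)\beta}>\frac1{9\beta}.\qquad\square$$

### A.2 Programs define languages

Our constructions are programs. At each prefix $u$, a program specifies laws $r_z(\cdot\mid u)$ with a common support. Its choices and stopping decisions depend only on $u$. The model's next-token law is the posterior average of these laws.

To obtain a language, reserve the last $\lceil\log_2N\rceil$ positions. There, meaning $z$ deterministically writes its binary name, which defines $g$. A program that ends early is padded with a deterministic token. A program that reaches the reserved positions is cut off.

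By (1), the cut does not affect earlier cooled conditionals. We may therefore analyze the uncut program and add its overrun probability to the error. A quantity is *negligible* if it is $O(T^{-k})$ for every $k$, uniformly over beliefs.

## B Steering and the set of responses

### B.1 Proof of Lemma 1

For $s>0$, put $a_s=(e^{2s}-1)/(e^{3s}-1)$. Meanings outside $A$ emit $1$ with probability $a_s$. Meanings in $A$ emit it with probability $e^sa_s$. The remaining mass goes to $0$. Since

$$1-e^sa_s=e^{-2s}(1-a_s),$$

the likelihood difference moves by $+s$ on token $1$ and by $-2s$ on token $0$.

Under any posterior, the cooled probability of $1$ is at least $a_s^\beta/(a_s^\beta+(1-a_s)^\beta)$. As $s\downarrow0$, this tends to $2^\beta/(2^\beta+1)>2/3$. Choose $s_0,\gamma>0$, depending only on $\beta$, so that it is at least $2/3+\gamma$ whenever $s\le s_0$.

If $D=0$, stop immediately. Otherwise set $k=\lceil D/s_0\rceil$ and $s=D/k$. In units of $s$, the displacement $W_t$ has steps $+1$ or $-2$, with conditional mean at least $3\gamma$. Stop when $W_t=k$. The walk cannot overshoot.

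Hoeffding's lemma shows that $\exp(-\frac{4\gamma}3W_t+2\gamma^2t)$ is a supermartingale. Since $W_{t\wedge\tau}\le k$, optional stopping and monotone convergence give

$$\mathbb E\,e^{2\gamma^2\tau}\le e^{4\gamma k/3}.$$

Now $k\le1+D/s_0$, so Jensen's inequality gives (4) for a sufficiently large $C(\beta)$. $\square$

The bound holds given any past. Therefore, for $m$ steering operations of distance at most $D$,

$$\Pr\big[\text{total steering time}>2mC(1+D)\big]\le e^{-m(1+D)}. \tag{10}$$

### B.2 Reading a belief and committing to a meaning

**Lemma 2 (Readout).** *For any set $A$, a program estimates its current posterior probability and then restores all likelihood differences. Except with negligible probability, it uses $O(T^{3/4})$ tokens and has error at most $T^{-1/4}$.*

*Proof.* Let $x$ be the posterior probability of $A$. Emit one binary token, with probability $2/3$ of a $1$ for meanings in $A$ and $1/3$ for the others. The cooled probability of $1$ is

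$$\varphi(x)=\frac{(1+x)^\beta}{(1+x)^\beta+(2-x)^\beta}.$$

The likelihood difference changes by $\pm\ln2$. Undo this change by applying Lemma 1 to $A$ or its complement.

Repeat $\lceil T^{3/4}\rceil$ times. Every repetition starts at the same posterior, so the test tokens are independent Bernoulli variables with mean $\varphi(x)$. Clip their average to the range of $\varphi$ and invert. Since $\varphi'$ is bounded below on $[0,1]$, Hoeffding's inequality bounds the failure probability by $2e^{-cT^{1/4}}$. Equation (10) bounds the time. $\square$

Suppose all likelihood differences are zero. To *commit* to $z$, steer $\{z\}$ upward by $T^{1/4}$ and end the program. By (10), this takes $O(T^{1/4})$ tokens except with negligible probability.

If $\mu_z\ge1/T$, the other meanings then have total posterior mass at most $Te^{-T^{1/4}}$. Cooling never lowers the probability of a most likely token. Hence the final tokens spell $z$ except with negligible probability. If $\mu_z<1/T$, any other output increases regret by less than $1/T$. In either case, commitment adds $O(1/T)$ to the regret of the selected meaning.

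### B.3 Proof of Theorem 1

For necessity, fix a string $y$. The function $\mu\mapsto\mathbb Q_\mu(y)$ is continuous wherever $\mathbb P_\mu(y)>0$. At any other belief, consider the first token of $y$ with conditional probability zero. Its cooled conditional is continuous there, vanishes there, and bounds $\mathbb Q_\mu(y)$ nearby. Thus every response is continuous. Cooling preserves support, so $F_z(\mu)=0$ when $\mu_z=0$. Both properties pass to uniform limits.

For sufficiency, apply Lemma 2 to each singleton. Project the estimates onto $\Delta_N$ in the maximum norm. The result $\hat\mu$ is within $2T^{-1/4}$ of $\mu$ except with negligible probability.

Next emit $\lceil\sqrt T\rceil$ bits that are fair under every meaning. They remain fair under cooling and do not change the posterior. Use them to select $z$ with law $\Psi(\hat\mu)$, up to negligible rounding, and commit to it.

Uniform continuity gives $\Psi(\hat\mu)=\Psi(\mu)+o(1)$. Together with the boundary condition, it also gives $\Psi_z(\hat\mu)=o(1)$ whenever $\mu_z<1/T$. Both estimates are uniform. The program uses $o(T)$ tokens except with negligible probability, so its response converges uniformly to $\Psi$. $\square$

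## C Proof of the vote-capacity theorem

### C.1 The score of a cooled token

Consider a mixture of two string laws with prior log-odds $\ell$ plus a fixed constant. Let $x_\ell(u)$ be the posterior of label $1$. Let $p_\ell$ and $q_\ell$ be the ordinary and cooled conditionals. Their supports do not depend on the finite parameter $\ell$.

Differentiating the mixture gives $\partial_\ell\ln p_\ell(a\mid u)=x_\ell(ua)-x_\ell(u)$. Hence

$$\partial_\ell\ln q_\ell(a\mid u)=\beta\Big(x_\ell(ua)-\sum_bq_\ell(b\mid u)\,x_\ell(ub)\Big). \tag{11}$$

Since $\partial_\ell x_\ell=x_\ell(1-x_\ell)$, the first three derivatives of $\ln q_\ell$ are bounded by constants depending only on $\beta$.

Write $s_t$ for (11) at $\ell=0$ and the $t$-th token. Under the cooled law $\mathbb Q_0$, it has conditional mean zero and conditional variance

$$v_t=\beta^2\operatorname{Var}_{\mathbb Q_0}\big(x_0(Y_{\le t})\mid Y_{<t}\big)\le\beta^2/4. \tag{12}$$

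### C.2 Converse for arbitrary languages

Take any sequence of two-meaning languages of lengths $T\to\infty$, and index their laws by the belief's log-odds. Fix $\nu>0$ and $I>K/4$. Set

$$\ell=\frac\nu{\sqrt T},\qquad U=\ell\sum_ts_t,\qquad W=\ell^2\sum_tv_t,\qquad v=\nu^2I.$$

All probabilities and expectations below refer to $\mathbb Q_0$.

**The information is bounded with high probability.** Choose $n$ with $\beta^2J_n/n<I$, and divide the string into stretches of length $n$. Given its past, each stretch is a block whose function $f$ is the posterior at its end. By (12), its sum of $v_t$ has conditional mean at most $\beta^2J_n$. That sum also lies in $[0,\beta^2n/4]$. Chebyshev's inequality for the centered stretch sums gives

$$\Pr[W\le v]\to1. \tag{13}$$

**The likelihood ratios have a quadratic expansion.** Let $w_t=\partial_\ell^2q_\ell/q_\ell$ at $\ell=0$ and the observed token. It is bounded and has conditional mean zero. Each token contributes

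$$\pm\ell s_t+\tfrac12\ell^2(w_t-s_t^2)+O(\ell^3)$$

to the log-likelihood ratio at $\pm\ell$. The martingale $\ell^2\sum_t(w_t-s_t^2+v_t)$ has variance $O(1/T)$. Therefore

$$\ln\frac{\mathbb Q_{\pm\ell}(Y)}{\mathbb Q_0(Y)}=\pm U-\frac W2+o_{\Pr}(1).$$

Let $e_\pm$ be the probability of the less probable meaning at log-odds $\pm\ell$. These errors are complementary events, so

$$e_++e_-\ge\sum_y\min\{\mathbb Q_\ell(y),\mathbb Q_{-\ell}(y)\}\ge\mathbb E\,e^{-|U|-W/2}-o(1). \tag{14}$$

**Unused information can be filled with Gaussian noise.** Let $G$ be an independent standard normal variable, and put $U'=U+G\sqrt{(v-W)_+}$. On $\{W\le v\}$, we have $\mathbb E_G\,e^{\pm U'-v/2}=e^{\pm U-W/2}$. The expectation of a minimum is at most the minimum of the expectations. Thus (13) and (14) imply

$$e_++e_-\ge\mathbb E\,e^{-|U'|-v/2}-o(1). \tag{15}$$

To find the limit of $U'$, fix a real $\omega$ and let $U_t,W_t$ be the partial sums. The process $Z_t=\exp(i\omega U_t+\omega^2W_t/2)$ is uniformly bounded. Taylor expansion gives

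$$\mathbb E[Z_t/Z_{t-1}\mid Y_{<t}]=1+O(T^{-3/2}),$$

so $\mathbb EZ_T\to1$. By (13),

$$\mathbb E\,e^{i\omega U'}=e^{-\omega^2v/2}\,\mathbb EZ_T+o(1)\to e^{-\omega^2v/2}.$$

Hence $U'$ converges in law to $\mathcal N(0,v)$, and the right side of (15) tends to $2\Phi(-\sqrt v)$.

One of the two beliefs has regret at least $\tanh(\ell/2)(e_++e_-)/2$. Consequently

$$\liminf\sqrt T\,R_T(2)\ge\frac\nu2\,\Phi(-\nu\sqrt I).$$

Optimizing $\nu$ and letting $I\downarrow K/4$ gives

$$\liminf\sqrt T\,R_T(2)\ge c_*/\sqrt K, \tag{16}$$

with the right side read as $+\infty$ if $K=0$.

### C.3 A program that attains the bound

Define

$$K_-=\sup_{n,\delta}\frac{4\beta^2(1-2\delta)^2J_n}{n+2C_\delta}.$$

A fair bit gives $J_1=1/4$, so $K_->0$. Letting $n\to\infty$ and then $\delta\downarrow0$ gives $K_-\ge K$.

**Lemma 3 (Comparison).** *Fix $0<K'<K_-$ and $0<\theta\le1$. For large $T$, a program chooses between any given set $A$ and its complement, and then restores all likelihood differences. Its regret with respect to their starting posterior masses is at most $c_*/\sqrt{K'\theta T}$. Except with negligible probability, it uses at most $\theta T-T^{4/5}$ tokens.*

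*Proof.* Treat $A$ as label $1$ and its complement as label $0$, using identical token laws within each set. Let $\ell$ be their posterior log-odds at the start. Let $\Lambda$ be the log-likelihood ratio accumulated since then.

First apply Lemma 2. If the estimate differs from $1/2$ by more than $T^{-1/4}$, select the indicated label. This branch makes a wrong selection with negligible probability. The other branch has negligible probability unless $|\ell|=O(T^{-1/4})$.

For that branch, choose $\delta$ and a block $(P,f)$ of length $n$ such that

$$I_B:=\beta^2(1-2\delta)^2J(P,f)\quad\text{satisfies}\quad\frac{4I_B}{n+2C_\delta}>K'.$$

Put $\tilde f=\delta+(1-2\delta)f$ and $\bar x=\mathbb E_P\tilde f$. Define two laws with common support by

$$b_1(y)=\frac{P(y)\tilde f(y)}{\bar x},\qquad b_0(y)=\frac{P(y)(1-\tilde f(y))}{1-\bar x}.$$

One cycle steers $\Lambda$ to $\ln(\bar x/(1-\bar x))$ and then emits a block using $b_0,b_1$. Afterward, $\Lambda=\ln(\tilde f(y)/(1-\tilde f(y)))$. Every steering distance is therefore at most $2\ln(1/\delta)$. Run

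$$m=\Big\lfloor\frac{\theta T-2T^{4/5}}{n+2C_\delta}\Big\rfloor$$

cycles, and finally steer $\Lambda$ to zero. Equations (4) and (10), with Lemma 2, give the time bound.

Every block starts from the same posterior. The blocks are thus independent with a common cooled law $B_\ell$, which is smooth in $\ell$ on a fixed finite support. At $\ell=0$, the ordinary block law is $P$ and its posterior process is $\mathbb E_P[\tilde f\mid Y_{\le t}]$.

Let $S(y)=\partial_\ell\ln B_\ell(y)|_{\ell=0}$. This function is known to the language. By (11) and (12), $\mathbb E_0S=0$ and $\mathbb E_0S^2=I_B$. Hence

$$\mathbb E_\ell S=I_B\ell+O(\ell^2),\qquad\operatorname{Var}_\ell S=I_B+O(|\ell|).$$

Select label $1$ when the sum of the $m$ scores is positive. Let $e_m(\ell)$ be the error probability.

Consider any sequence $\ell\to0$. If $\sqrt m|\ell|\to\infty$, Hoeffding's inequality gives $e_m(\ell)\le e^{-cm\ell^2}$, so $\sqrt m|\ell|e_m(\ell)\to0$. If $\sqrt m|\ell|\to\nu<\infty$, the Lindeberg central limit theorem gives $e_m(\ell)\to\Phi(-\nu\sqrt{I_B})$. Every sequence has a subsequence of one of these types. Uniformly over $|\ell|=O(T^{-1/4})$, the regret is therefore at most

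$$\frac{|\ell|}2\,e_m(\ell)\le\frac{c_*+o(1)}{\sqrt{4mI_B}}.$$

Since $4mI_B/(\theta T)$ tends to a limit above $K'$, the lemma follows. $\square$

The same two-case calculation, applied to $\pm1$ votes, gives (3).

### C.4 Completion of Theorem 2

Apply Lemma 3 with $\theta=1$ and commit to the selected meaning. Letting $K'\uparrow K_-$ gives

$$\limsup\sqrt T\,R_T(2)\le c_*/\sqrt{K_-}.$$

Comparison with (16) forces $K\ge K_-$. Thus $K=K_->0$, which proves (7) and the lower bound in (8). The upper bound in (8) follows from (6). Taking $n=1$ there gives $K\le\beta^2$. $\square$

## D Proof of the capacity estimates

### D.1 One step of a block

Put $\varepsilon=\beta-1$ and $j=\lim J_n/n=K/(4\beta^2)$. At a prefix, write $x$ for the current martingale value, $p$ for the token law, and $\Delta(a)$ for the increment. The constraints are

$$\mathbb E_p\Delta=0,\qquad x+\Delta(a)\in[0,1].$$

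Conversely, any prefix-dependent choices satisfying these constraints define a block, with $f=X_n$.

Let $q$ be the cooled version of $p$. On their common support, set $L=-\ln p$ and $\xi=1-p/q$. Then $\mathbb E_q\xi=0$ and

$$\mathbb E_q\Delta=\mathbb E_q[\Delta\xi]. \tag{17}$$

With $Z=\mathbb E_pe^{-\varepsilon L}$, we have $p/q=Ze^{\varepsilon L}$. If $L,L'$ are independent under $p$, this gives

$$\chi^2:=\mathbb E_q\xi^2=\mathbb E_pe^{\varepsilon L}\,\mathbb E_pe^{-\varepsilon L}-1=\mathbb E\cosh\big(\varepsilon(L-L')\big)-1. \tag{18}$$

There are at most $V$ tokens, so

$$\Pr\nolimits_p[L>\ln V+t]\le e^{-t}\qquad(t\ge0). \tag{19}$$

We will use the functions

$$h_\omega(x)=-\ln\cos\big(\omega(x-\tfrac12)\big),\qquad h_\omega''=\omega^2+(h_\omega')^2. \tag{20}$$

For $0<\omega<\pi$, they are smooth on $[0,1]$. The function $h_\pi(x)=-\ln\sin\pi x$ is nonnegative on $(0,1)$ and vanishes at $1/2$. With $d(x)=\min\{x,1-x\}$, its $k$-th derivative is $O(d(x)^{-k})$ for $k=1,2,3$. We set $\operatorname{sgn}(0)=1$.

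### D.2 Proof of Theorem 3(a)

**Upper bound.** Suppose first that $\varepsilon\ln V\le1/4$, so $\varepsilon<1/2$. Use $\cosh t-1\le t^2e^{|t|}/2$ and $|L-L'|\le\max\{L,L'\}$ in (18). Together with (19), these give

$$\chi^2\le\varepsilon^2\,\mathbb E_p[L^2e^{\varepsilon L}]\le c\,\varepsilon^2\ln^2V$$

for an absolute constant $c$.

Let $\sigma^2=\operatorname{Var}_q\Delta$. By (17) and Cauchy–Schwarz, $|\mathbb E_q\Delta|\le\sigma\chi$. Therefore

$$\mathbb E_q(x+\Delta-\tfrac12)^2-(x-\tfrac12)^2\ge\sigma^2-\sigma\chi\ge\tfrac12(\sigma^2-\chi^2).$$

Summing gives $J_n\le1/2+nc\,\varepsilon^2\ln^2V$. Hence $K\le9c\,\varepsilon^2\ln^2V$.

If instead $\varepsilon\ln V>1/4$, then $\beta\le6\varepsilon\ln V$. In this case $K\le\beta^2$ suffices.

**Lower bound.** We first find $p$ such that

$$q(1)\in[\tfrac12,\tfrac34],\qquad\kappa:=q(1)-p(1)\ge\tfrac1{12}\min\{1,\varepsilon\ln V\}.$$

Give token $1$ mass $2/3$ and divide the rest equally. Its cooled odds are $2^\beta(V-1)^\varepsilon\ge2V^\varepsilon$. If $q(1)\le3/4$, the logistic function has slope at least $3/16$ over the relevant interval, so $\kappa\ge\frac3{16}\varepsilon\ln V$. Otherwise move $p$ linearly toward a fair law on tokens $0,1$ until $q(1)=3/4$. Then $\kappa\ge1/12$.

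Start at $x=1/2$ and repeatedly use this $p$ with

$$\Delta(a)=-\frac{\kappa}{4\pi}\operatorname{sgn}(x-\tfrac12)\,d(x)\big(\mathbf 1\{a=1\}-p(1)\big).$$

Since $|\Delta|\le d(x)/2$, the process stays in $(0,1)$. Along each step, $h_\pi''\le\pi^2/d(x)^2$. Taylor's theorem gives

$$\mathbb E_qh_\pi(x+\Delta)-h_\pi(x)\le-\frac{\kappa^2}{4\pi}\,d(x)|h_\pi'(x)|+\frac{\kappa^2}{32}.$$

When $d(x)\le1/4$, we have $d(x)|h_\pi'(x)|\ge\pi/4$, so the right side is at most $-\kappa^2/32$. Elsewhere it is at most $\kappa^2/32$.

The potential starts at zero and stays nonnegative. In expectation, at least half of the steps must therefore begin with $d(x)>1/4$. Each such step has variance at least $(\kappa/(16\pi))^2\cdot3/16$. Thus $K$ is at least an absolute constant times $\beta^2\min\{1,\varepsilon\ln V\}^2$. This is at least the same constant times $\min\{\beta,\varepsilon\ln V\}^2$. $\square$

### D.3 Proof of Theorem 3(b)

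Fix $V$. Implied constants may depend on $V$ and on the auxiliary parameters fixed below.

**Upper bound.** We have $1-\varepsilon\ln V\le Z\le1$. Hence $q/p\le2$ for small $\varepsilon$, and $|\xi|\le\varepsilon(\ln V+Le^{\varepsilon L})$. Equations (18) and (19) now give, uniformly in $p$,

$$\mathbb E_q\xi^2\le\varepsilon^2M_V+O(\varepsilon^4),\qquad\mathbb E_q|\xi|^3=O(\varepsilon^3). \tag{21}$$

Fix $0<\omega_0<\omega<\pi$. Put $h=h_\omega$ and $\gamma=\omega^2-\omega_0^2$. By (20),

$$\begin{aligned}\Gamma&:=h(x+\Delta)-h(x)-h'(x)\Delta-\tfrac12\omega_0^2\Delta^2\\&=\Delta^2\int_0^1(1-t)\big(h'(x+t\Delta)^2+\gamma\big)\,dt.\end{aligned}$$

We claim that some constant $c$ satisfies

$$\Gamma+h'(x)\Delta\xi\ge-\tfrac12\xi^2-c|\xi|^3 \tag{22}$$

for all $x,x+\Delta\in[0,1]$ and all real $\xi$.

Choose $\rho>0$ so that $(h')^2$ varies by at most $\gamma$ over distances at most $\rho$. If $|\Delta|\le\rho$, then $\Gamma\ge(h'(x)\Delta)^2/2$. Completing the square proves (22).

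If $|\Delta|>\rho$, the left side is at least $\gamma\rho^2/2-H|\xi|$, where $H=\max|h'|$. This is nonnegative when $|\xi|\le\xi_0:=\gamma\rho^2/(2H)$. Otherwise it is at least $-H|\xi|^3/\xi_0^2$. This proves the claim for steps of every size.

Average (22) under $q$, using (17) and (21). We obtain

$$\mathbb E_qh(x+\Delta)-h(x)\ge\tfrac12\omega_0^2\operatorname{Var}_q\Delta-\tfrac12\varepsilon^2M_V-O(\varepsilon^3).$$

Since $h$ is bounded, summing over a block and letting its length grow gives

$$j\le\frac{\varepsilon^2M_V+O(\varepsilon^3)}{\omega_0^2}.$$

Let $\varepsilon\downarrow0$ and then $\omega_0\uparrow\pi$. Thus $\limsup j/\varepsilon^2\le M_V/\pi^2$.

**Lower bound.** Fix a law $p$ attaining $M_V$. Put $\zeta=(\mathbb E_pL-L)/\sqrt{M_V}$ and $\kappa=\varepsilon\sqrt{M_V}$. Then

$$\mathbb E_p\zeta=0,\qquad\mathbb E_q\zeta=\kappa+O(\varepsilon^2),\qquad\mathbb E_q\zeta^2=1+O(\varepsilon).$$

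Now let $h=h_\pi$ and fix $\eta>0$. Start at $1/2$ and use

$$\Delta=\kappa\,s(x)\,\zeta,\qquad s(x)=-\frac{\operatorname{sgn}h'(x)}{\max\{|h'(x)|,\eta\}}.$$

We have $|s(x)|=O(d(x))$. For small $\varepsilon$, it follows that $|\Delta|\le d(x)/2$, so the process stays in $(0,1)$. The third-order Taylor remainder is $O(|\Delta|^3/d(x)^3)=O(\varepsilon^3)$, uniformly in $x$. Also, $h's$ and $h''s^2$ are bounded. Equation (20) therefore gives

$$\mathbb E_qh(x+\Delta)-h(x)=\kappa^2\Big[h's+\tfrac12(h's)^2+\tfrac12\pi^2s^2\Big]+O(\varepsilon^3).$$

If $|h'|\ge\eta$, the first two terms in brackets sum to $-1/2$. Otherwise their sum is at most $0=-1/2+\eta^2s^2/2$. In both cases, the bracket is at most $-1/2+(\pi^2+\eta^2)s^2/2$.

Sum over $n$ steps, using $h\ge0$ and $h(1/2)=0$. This yields

$$\mathbb E_Q\sum_{t<n}s(X_t)^2\ge\frac{n(1-O(\varepsilon))}{\pi^2+\eta^2}.$$

Each step has variance $\kappa^2s(x)^2(1+O(\varepsilon))$. Hence $\liminf j/\varepsilon^2\ge M_V/(\pi^2+\eta^2)$. Let $\eta\downarrow0$ and use $K=4\beta^2j$. $\square$

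### D.4 Proof of Theorem 3(c)

Fix $n$ and $0<\alpha<1/2$, and start a block at $x=\alpha$. At this state, two tokens have probability $\alpha$ each and lead to $\alpha$ and $1-\alpha$. The remaining $V-2$ tokens share mass $1-2\alpha$ equally and lead to $0$. The mean next state is $\alpha$, as required. Use the reflected rule at $1-\alpha$, and make $0$ and $1$ absorbing.

The remaining tokens have total powered mass $(1-2\alpha)^\beta(V-2)^{1-\beta}$, which tends to zero. Thus the cooled transition converges to a fair choice between $\alpha$ and $1-\alpha$. The block's value tends to $n(1-2\alpha)^2/4$.

The constant $C_\delta$ does not depend on $V$, so (8) gives

$$\liminf_{V\to\infty}K\ge\beta^2(1-2\delta)^2(1-2\alpha)^2\frac n{n+2C_\delta}.$$

Let $n\to\infty$ and then $\alpha,\delta\downarrow0$. The bound $K\le\beta^2$ completes the proof. $\square$

## E Proof for many meanings

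Restricting beliefs to two meanings gives $R_T(N)\ge R_T(2)$. This proves the lower bound in Theorem 4.

For the upper bound, fix $0<K'<K$. Apply Lemma 2 to every singleton, obtaining estimates $\hat\mu_z$. Keep the candidates

$$A=\{z:\hat\mu_z\ge\max_w\hat\mu_w-2T^{-1/4}\},\qquad k=|A|.$$

Except with negligible probability, $A$ contains a true mode, and every candidate is within $4T^{-1/4}$ of the largest mass. On that event, $\max_z\mu_z\le1/k+4T^{-1/4}$. If $k=1$, commit to the sole candidate.

Otherwise run a knockout tournament with $k-1$ matches and depth at most $\lceil\log_2k\rceil$. A match between $z$ and $w$ has three steps:

1. Steer $\{z,w\}$ upward by $T^{1/4}$.
2. Apply Lemma 3 to $\{w\}$ and its complement, with $\theta=1/(k-1)$. Selecting the complement means that $z$ wins.
3. Undo the first step.

In the second step, the two posterior masses are proportional to $\mu_w$ and $\mu_z+\rho$, where $0\le\rho\le e^{-T^{1/4}}$. Given the past, the expected value of $\max\{\mu_z,\mu_w\}-\mu_{\text{winner}}$ is therefore at most

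$$(\mu_z+\mu_w+\rho)\,c_*\sqrt{\frac{k-1}{K'T}}+\rho\le\Big(\frac{2\sqrt{k-1}}k+o(1)\Big)\frac{c_*}{\sqrt{K'T}}.$$

Follow the bracket from the true mode's leaf to the root. At each match, the mass of the current winner drops by at most that match's loss. Summing along this path bounds the tournament's regret by

$$\Big(\frac{2\lceil\log_2k\rceil\sqrt{k-1}}k+o(1)\Big)\frac{c_*}{\sqrt{K'T}}.$$

The ratio $\sqrt{k-1}/k$ decreases for $k\ge2$. It is therefore enough to check the coefficient at $k=2^i+1$. For $i=0,1,2,3$, it equals $1$, $4\sqrt2/3$, $12/5$, and $16\sqrt2/9$. For $i\ge4$, it is at most $2(i+1)2^{-i/2}\le5/2$. All these values are below $2.52$.

Except with negligible probability, the comparisons use at most $T-T^{4/5}$ tokens in total. The initial readout, the remaining steering, and commitment to the winner use $O(T^{3/4})$ tokens. The program therefore fits, and commitment adds only $O(1/T)$ regret. Letting $K'\uparrow K$ proves Theorem 4. $\square$
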